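# Exact Group Sizes for Screening Gaussian Features in Rational Models with Nonnegative Denominators

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal screening can find an active feature only if that feature, taken alone, is dependent on the response. In this paper, we determine how many features must be examined together when the regression function is a ratio of polynomials. Let the predictors be independent standard normal variables, with arbitrary independent additive noise. Let the numerator have degree at most $a$ and the denominator be nonnegative of degree at most $b$, where $a\ge b\ge2$ and $b$ is even. In the worst case, one-pass screening needs groups of exactly $a-1$ features, whereas iterated conditional screening needs exactly $b/2$ new features at a time. If the denominator may change sign, the second number is exactly $b$, and we determine the first within a factor of two. For each fixed model, a group version of the Henze–Zirkler statistic succeeds with these sizes when $\log p=o(n)$. Explicit models defeat smaller groups at every sample size.

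**Keywords:** Chow Parameters; Henze–Zirkler Test; Interaction Variables; Statistical Query Lower Bound; Sure Independence Screening

## 1 Introduction

Screening is the usual first step of variable selection when the number of predictors $p$ far exceeds the sample size $n$. Fan and Lv (2008) ranked the predictors by their correlation with the response. Li et al. (2012) used distance correlation, which requires no regression model. For interactions, Jiang and Liu (2014) used inverse regression, and Fan et al. (2016) correlated the squared response with the squared predictors. Xue and Liang (2017) proposed HZ-SIS, which applies the statistic of Henze and Zirkler (1990) to normal scores, and proved sure screening under a lower bound on the marginal signal of every active feature.

Xue and Liang also state that a feature is active if and only if it is marginally dependent on the response, provided that the active and inactive features are independent. This cannot hold for all models, as a product of random signs shows. Yet HZ-SIS outperforms its competitors on their interaction examples, which contain the ratios
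$$\frac{10X_1}{1+X_{50}^2}\qquad\text{and}\qquad\frac{10X_5}{2+X_6}.\tag{1}$$
It is natural to ask how far this success extends among ratios of polynomials, and what must replace marginal screening where it ends.

The closest results come from learning theory. Andoni et al. (2014) and Chen and Meka (2020) learned sparse and nondegenerate low-rank polynomials of Gaussian predictors in time polynomial in $p$, with an exponent that does not depend on the degree. Damian et al. (2024) showed that general smooth links can be much harder. Joshi et al. (2024) characterized the statistical query complexity of finding the active features by two integers attached to the model, its cover and leap complexities. To our knowledge, these integers have not been determined for rational models.

In this article, we compute their worst-case values, which are the group sizes needed by one-pass and by iterated screening. Let the predictors be independent standard normal, and let the regression function be $P/Q$ with $\deg P\le a$ and $\deg Q\le b\le a$. The values are as follows, regardless of the noise law.

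| Denominator | One pass | Iterated |
|---|---|---|
| affine ($b=1$) | $1$ | $1$ |
| nonnegative, $b\ge2$ even | $a-1$ | $b/2$ |
| arbitrary, $b\ge2$ | between $\max(a-1,b)$ and $a+b-1$ | $b$ |

The upper bounds do not depend on the number of active features. The table shows that the ratios in (1) belong to the only two types for which marginal screening always works. It also shows that conditioning can save an arbitrarily large power of $p$. With the denominator $1+X_k^2$, one pass may need groups of size $a-1$, while iteration needs only one new feature at a time.

The main step of the proofs sends a hidden variable to infinity, which lowers both degrees and preserves the relevant joint laws. We combine this step with the argument of Chow (1961) and Bruck (1990) that a polynomial threshold function is determined by its low-degree correlations. We also use the observation, exploited by Chen and Meka (2020), that a large response forces large predictors. The examples use rotation invariance, in the spirit of Shepp (1964).

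Section 2 defines the screening rules and proves the upper bounds. Section 3 constructs the extremal models and proves the lower bounds. Section 4 treats weak features, and Section 5 discusses what remains open. The lemmas are proved in the Appendix.

## 2 Group Feature Screening

### 2.1 Henze–Zirkler Screening of Groups

Let $X=(X_1,\dots,X_p)$ have a density, and consider the model
$$Y=g\{f(X)+\varepsilon\},\qquad f=P/Q.\tag{2}$$
Here $g$ is strictly increasing, $\varepsilon$ is any real random variable independent of $X$, and $f$ is a nonconstant ratio of real polynomials. Then $Y$ has a continuous distribution. The active set is $D=\{k:\partial f/\partial x_k\not\equiv0\}$, and $s=|D|$. By fixing the other variables at generic values, we may assume that $P$ and $Q$ involve only $X_D$.

For $a\ge b\ge1$, let $\mathcal R(a,b)$ be the class of such $f$ with $\deg P\le a$ and $\deg Q\le b$. For even $b$, let $\mathcal R^+(a,b)$ be the subclass with $Q\ge0$ everywhere. The ratios in (1) lie in $\mathcal R^+(2,2)$ and $\mathcal R(1,1)$, respectively.

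Let $Z_0=\Phi^{-1}(F_Y(Y))$ and $Z_k=\Phi^{-1}(F_k(X_k))$ be the normal scores. Fix $\beta>0$, and let $\varphi_\beta$ be the $N(0,\beta^2)$ density. For a nonempty group $A\subseteq\{1,\dots,p\}$, define
$$\omega_A=\int\Big|E\prod_{j\in A\cup\{0\}}\big(e^{it_jZ_j}-e^{-t_j^2/2}\big)\Big|^2\prod_{j\in A\cup\{0\}}\varphi_\beta(t_j)\,dt_j .$$
For $A=\{k\}$, this is the population index of HZ-SIS. Centered products of this kind are standard in independence testing (Deheuvels, 1981; Bilodeau and Lafaye de Micheaux, 2005).

If the predictors are independent and $B,C$ are disjoint, then
$$X_B\perp(Y,X_C)\iff\omega_A=0\text{ for all }A\subseteq B\cup C\text{ that meet }B.\tag{3}$$
For the forward implication, a centered factor indexed by $B$ is independent of all the other factors. For the converse, write each $e^{it_jZ_j}$ as its mean plus a centered factor and expand the joint characteristic function. Every term with a centered factor indexed by $B$ vanishes, and the remaining terms give the required factorization. In particular, $\omega_A=0$ unless $A\subseteq D$.

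Screening of order $r$ consists of the following steps.

1. Compute the estimated normal scores $\tilde Z_{ji}$ from the empirical distribution functions, truncated to $[\delta_n,1-\delta_n]$ with $0<\delta_n<1/2$.

2. Estimate $\omega_A$ by $\tilde\omega_A=n^{-2}\sum_{i,l}\prod_{j\in A\cup\{0\}}\kappa(\tilde Z_{ji},\tilde Z_{jl})$, where
$$\kappa(u,v)=e^{-\beta^2(u-v)^2/2}-\frac{e^{-\beta^2u^2/(2+2\beta^2)}+e^{-\beta^2v^2/(2+2\beta^2)}}{\sqrt{1+\beta^2}}+\frac1{\sqrt{1+2\beta^2}}.$$

3. Apply one of two rules.
   - *One pass.* Give feature $k$ the score $\max\{\tilde\omega_A:k\in A,\ |A|\le r\}$, and keep the $[n/\log n]$ best features.
   - *Iterated.* Choose a threshold $\lambda_n$ and start from $C=\emptyset$. Add to $C$ every group $A$ with $|A\setminus C|\le r$ and $\tilde\omega_A>\lambda_n$. Repeat until $C$ stops growing.

The *one-pass order* $r_1$ of a model is the least $r$ such that each $k\in D$ lies in a group $A$ with $|A|\le r$ and $\omega_A>0$. The *iterated order* $r_2$ is the least $r$ for which the iterated rule, run with the criterion $\omega_A>0$, reaches $D$. By (3), these orders depend only on independence relations and not on the chosen statistic. They are the cover and leap complexities of Joshi et al. (2024) for statistical queries.

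### 2.2 Theoretical properties

We use the following conditions on the design.

**(A1)** The predictors are independent. Each has a continuous, strictly positive density on $\mathbb R$ and finite moments of all orders.

**(A2)** $X$ is Gaussian with a nonsingular covariance matrix.

Condition (A2) is used only as an alternative in Proposition 1. No condition is imposed on the noise. We will use the following fact about it. If $V$ and $V'$ are independent of $\varepsilon$, and $V+\varepsilon$ and $V'+\varepsilon$ have the same law, then
$$Ee^{itV}=Ee^{itV'}\quad\text{for all }t\text{ near }0.\tag{4}$$
Hence $V$ is degenerate if and only if $V'$ is. Moreover, if $V'$ has all moments, then $V$ has the same moments.

The first lemma is the degree reduction.

**Lemma 1.** *Let $X=(X_1,X')$ have a strictly positive density, with $X_1\perp X'$. Let $f=P/Q$ depend on $x_1$, and write $f_x=f(x,X')$. Suppose that, for some $l\ge0$, we have $X_1\perp(f(X)+\varepsilon,X'_S)$ whenever $|S|\le l$. Then there are an integer $J\ge1$ and a rational function $f_\infty=P_\infty/Q_\infty$ of $X'$ with*
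$$\deg P_\infty\le\deg P-J,\qquad 0\le\deg Q_\infty\le\deg Q-J,$$
*such that, for almost every $x$ and all $|S|\le l$, the vectors*
$$(f_x+\varepsilon,X'_S),\qquad(f_\infty+\varepsilon,X'_S),\qquad(f(X)+\varepsilon,X'_S)$$
*have the same law. We allow $P_\infty=0$. If $Q\ge0$, then $J\ge2$ and $Q_\infty\ge0$.*

The second lemma removes the noise from threshold functions, and the third controls poles.

**Lemma 2.** *There is a Schwartz function $w\ge0$, positive on $[-1,1]$ and almost everywhere on $\mathbb R$, with the following property. For each of $u(y)=w(y)$ and $u(y)=yw(y)$, there is $\tilde u\in L^1(\mathbb R)$ such that*
$$\int u(y)E[H1\{V>y\}]\,dy=\int\tilde u(y)E[H1\{V+\varepsilon>y\}]\,dy$$
*whenever $(V,H)\perp\varepsilon$ and $E|H|<\infty$. The functions $w$ and $\tilde u$ depend only on the law of $\varepsilon$.*

**Lemma 3.** *Let $X$ have a continuous, strictly positive density, and let $Q$ be affine or a nonnegative quadratic. If $f(X)=P(X)/Q(X)$ has all moments, then $f$ is essentially bounded on bounded sets. If $Q$ is affine, $f$ is then a polynomial.*

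We first show that the denominator alone controls how many new features are needed to make progress.

**Proposition 1.** *Assume (A1) or (A2), and let $m\ge1$. Suppose that $\deg Q\le m$, or that $Q\ge0$ and $\deg Q\le2m$. If $D\not\subseteq C$, then there is $B\subseteq D\setminus C$ with $|B|\le m$ such that $Y$ and $X_B$ are conditionally dependent given $X_C$.*

*Proof.* For almost every $x_C$, the function $f(x_C,\cdot)$ is nonconstant and its denominator satisfies the same hypothesis. The conditional law of $X_{D\setminus C}$ satisfies the same design condition. It is therefore enough to prove that, for nonconstant $f$, the variable $f(X)+\varepsilon$ cannot be independent of every $X_B$ with $|B|\le m$. Suppose that it is. We argue by induction on $m$.

Under (A1), relabel the coordinates so that $f$ depends on $x_1$, and let $X'$ consist of the others. Under (A2), the columns of the covariance matrix span the space, so $f$ has a nonzero derivative along one of them, say the first. Let $X'$ consist of the residuals of the other coordinates after regression on $X_1$. Then $X'$ is nonsingular Gaussian and independent of $X_1$. In the coordinates $(X_1,X')$, the function $f$ depends on $x_1$, and $(X_1,X'_S)$ is a function of $(X_1,X_S)$.

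In both cases Lemma 1 applies with $l=m-1$, and $f_\infty$ is nonconstant by (4). If $m\ge2$, then $Q_\infty$ satisfies the hypothesis for $m-1$, and $f_\infty+\varepsilon$ is independent of every $X'_S$ with $|S|\le m-1$. This contradicts the induction hypothesis.

If $m=1$, then $Q_\infty$ is constant, so $f_\infty$ is a nonconstant polynomial. It has all moments and is not essentially bounded. By (4), $f(X)$ has the same moments. Choose $M$ with $\sum_j\Pr(|X_j|>M)\le1/2$. By Lemma 3, there is $K$ such that $|f|\le K$ almost everywhere on $\{\max_j|x_j|\le M\}$.

Since $f(X)+\varepsilon\perp X_j$, for small $t$ we have
$$E[e^{itf}1\{|X_j|>M\}]=\Pr(|X_j|>M)\,Ee^{itf}.$$
Differentiating $2q$ times at zero and summing over $j$ gives
$$Ef^{2q}\le K^{2q}+\sum_jE[f^{2q}1\{|X_j|>M\}]\le K^{2q}+\tfrac12Ef^{2q}.$$
Thus $Ef_\infty^{2q}\le2K^{2q}$ for all $q$. Hence $f_\infty$ is essentially bounded, a contradiction. ∎

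**Theorem 1.** *Consider model (2) under (A1).*

*(i) If $f\in\mathcal R^+(a,b)$, then $r_1\le a-1$ and $r_2\le b/2$.*

*(ii) If $f\in\mathcal R(a,b)$, then $r_1\le a+b-1$ and $r_2\le b$. If $b=1$, then $r_1=1$.*

*(iii) For independent standard normal predictors and $p\ge2a$, each of the two bounds in (i), and the bound $r_2\le b$ in (ii), is attained. This holds for every admissible $(a,b)$, every $g$ and every noise law.*

*Proof.* The bounds on $r_2$ follow from Proposition 1 and (3), since the iteration cannot stop at a proper subset of $D$.

Let $f\in\mathcal R^+(a,b)$ and $1\in D$. Suppose that $\omega_A=0$ whenever $1\in A$ and $|A|\le a-1$. By (3), Lemma 1 applies with $l=a-2$, and both $P_\infty$ and $Q_\infty$ have degree at most $a-2$. A monomial $H$ in $X'$ of degree at most $a-2$ involves at most $a-2$ variables. Hence, for almost every $x$ and every $y$,
$$E\big[H\,(1\{f_\infty+\varepsilon>y\}-1\{f_x+\varepsilon>y\})\big]=0.$$
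By linearity, this holds for $H=P_\infty$ and $H=Q_\infty$. Apply Lemma 2 to the first with $u=w$ and to the second with $u=yw$. Subtracting gives
$$E\int w(y)\,(P_\infty-yQ_\infty)\,\big(1\{f_\infty>y\}-1\{f_x>y\}\big)\,dy=0.\tag{5}$$
The integrand equals $w(y)Q_\infty|f_\infty-y|$ for $y$ between $f_x$ and $f_\infty$, and is zero elsewhere. Since $w>0$ almost everywhere and $Q_\infty>0$ almost surely, we obtain $f_x=f_\infty$ almost surely. This holds for almost every $x$, which contradicts $1\in D$.

For $f\in\mathcal R(a,b)$, repeat the argument with $l=a+b-2$, taking $H=Q_\infty P_\infty$ and $H=Q_\infty^2$. Both have degree at most $l$, and the factor $Q_\infty$ in the integrand becomes $Q_\infty^2$.

Now let $b=1$, and suppose that an active feature is independent of $Y$. Lemma 1 with $l=0$ yields a polynomial $f_\infty$. By (4) and Lemma 3, $f$ is a polynomial. Applying Lemma 1 again with $Q=1$ gives $J\le0$, a contradiction.

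Part (iii) is proved by the examples in Section 3. ∎

The next lemma transfers these population statements to the sample. Put $e_n=\delta_n+\sqrt{\log(np)/n}$.

**Lemma 4.** *For fixed $m$ and $\beta$, if $e_n\to0$, then $\max_{|A|\le m}|\tilde\omega_A^{1/2}-\omega_A^{1/2}|=O_P(e_n^{1/2})$.*

**Theorem 2.** *Assume (A1). Fix $f$, $g$, $\beta$, $r$ and the laws of $X_D$ and $\varepsilon$. Suppose that $\log p=o(n)$, $\delta_n\to0$, $\lambda_n\to0$ and $\lambda_n/e_n\to\infty$. Then, with probability tending to one:*

*(i) if $r\ge r_1$, the one-pass rule ranks every active feature above every inactive one;*

*(ii) if $r\ge r_2$, the iterated rule returns $D$ after computing $O(p^r)$ indices.*

*Proof.* Only subsets of $D$ can have positive indices, so the positive indices are bounded away from zero. By Lemma 4, with probability tending to one, $\tilde\omega_A>\lambda_n$ is equivalent to $\omega_A>0$ for all $|A|\le s+r$. On this event both assertions follow from the definitions of $r_1$ and $r_2$. The iterated rule examines only groups with $|A\setminus D|\le r$, of which there are at most $2^s(p+1)^r$. ∎

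## 3 Extremal Examples

In this section the predictors are independent standard normal, and $z_j=X_{2j-1}+iX_{2j}$. The law of each $z_j$ is invariant under rotation.

### 3.1 A Model with One Hidden Variable

Let $a\ge3$, $W=\{1,\dots,2a-4\}$ and $K\notin W$. Consider
$$f=\frac{\operatorname{Re}\{(1+iX_K)^2z_1\cdots z_{a-2}\}}{1+X_K^2}\in\mathcal R^+(a,2).\tag{6}$$
For $a=3$ and $K=50$, this is
$$f=\frac{(1-X_{50}^2)X_1-2X_{50}X_2}{1+X_{50}^2},$$
which has the same denominator as the first ratio in (1).

The factor $U=(1+iX_K)^2/(1+X_K^2)$ has modulus one. A set $S\not\ni K$ with $|S|\le a-3$ misses both coordinates of some $z_j$ in (6). Given all the other predictors, $Uz_j$ has the law of $z_j$. Therefore
$$X_K\perp(Y,X_S)\qquad\text{whenever }K\notin S,\ |S|\le a-3.\tag{7}$$
By (3), $r_1\ge a-1$. For $a=2$ this bound is trivial.

The hidden variable is far from weak. Since $E(f\mid X_{-K})=(EU)\operatorname{Re}(z_1\cdots z_{a-2})$, its total share of the variance is
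$$\frac{E\operatorname{Var}(f\mid X_{-K})}{\operatorname{Var}f}=1-(EU)^2\approx0.90.$$

The next theorem shows that no other choice of statistic helps. For each group $A$ with $|A|\le a-2$, let $T_A$ be any real statistic of the observations on $(Y,X_A)$. Give feature $k$ the score $S_k=\max_{A\ni k}T_A$.

**Theorem 3.** *Let $a\ge3$ and $p>2a-4$. For every $n$, every $L$ and every choice of the $T_A$, there is $K\notin W$ such that, in model (6),*
$$\Pr\big(\#\{k:S_k\ge S_K\}\le L\big)\le\frac{4^{a-2}L}{p-2a+4}.$$

*Proof.* Draw $K$ uniformly from the complement of $W$. For $B\subseteq W$ with $|B|\le a-3$ and $k\notin W$, let
$$S_k^B=\max\{T_A:k\in A,\ A\cap W=B\}.$$
These scores use only the observations on $(Y,X_B,X_{W^c})$. By (7), the law of those observations does not depend on $K$.

At most $L$ indices $k\notin W$ satisfy $\#\{l\notin W:S_l^B\ge S_k^B\}\le L$. So $K$ is among them with probability at most $L/(p-|W|)$. If the event in the theorem occurs, then $K$ is among them for any $B$ with $S_K=S_K^B$, because $S_l\ge S_l^B$. Sum over the at most $2^{|W|}$ sets $B$, and choose a value of $K$ that does no better than the average. ∎

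### 3.2 Models with All Variables Hidden

For a set $I$ of $m$ pairs, put $z_I=\prod_{j\in I}z_j$ and $\Theta_I=\arg z_I$. Consider
$$\cos2\Theta_I=\frac{\operatorname{Re}(z_I^2)}{|z_I|^2}\in\mathcal R^+(2m,2m),\qquad\tan\Theta_I=\frac{\operatorname{Im}z_I}{\operatorname{Re}z_I}\in\mathcal R(m,m).\tag{8}$$
These are circular analogues of parity, with $2m$ active features. Any $m-1$ predictors miss one of the pairs in $I$. Given all predictors outside that pair, $\Theta_I$ is uniform. Hence $Y$ is independent of any $m-1$ predictors, and $r_2\ge m$. Taking $m=b/2$ and $m=b$ completes the proof of Theorem 1(iii).

Combining (6) and (8) with Theorem 1 settles when marginal screening is enough.

**Corollary 1.** *Let the predictors be independent standard normal, with $p\ge4$. The equivalence "$k\in D$ if and only if $X_k$ and $Y$ are dependent" holds throughout $\mathcal R(a,b)$ if and only if $b=1$. It holds throughout $\mathcal R^+(a,b)$ if and only if $a=b=2$.*

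### 3.3 A Lower Bound for General Query Algorithms

The cost $p^{b/2}$ is not special to group screening. A statistical query algorithm (Kearns, 1998) adaptively chooses functions $\psi(X,Y)\in[-1,1]$, which may involve all the predictors. For each, it receives $E\psi$ up to an arbitrary error of size at most $\tau$. We use the orthogonality argument of Blum et al. (1994); see Joshi et al. (2024) for a general version.

**Theorem 4.** *Let $Y=\cos2\Theta_I+\varepsilon$, where $|I|=m$ and $\varepsilon$ is standard normal or standard Cauchy. Suppose that a deterministic algorithm makes at most $q$ queries and returns at most $L$ features. If these features include $D$ for every $I$ and all valid answers, then*
$$q\ge\tau^2\left\{\binom{\lfloor p/2\rfloor}{m}-\binom{\lfloor L/2\rfloor}{m}\right\}.$$

*Proof.* Let $h$ be the noise density and $h_Y$ the density of $Y$, which does not depend on $I$. Let $E_0$ refer to the product of the laws of $X$ and $Y$. The likelihood ratio of model $I$ is $\Lambda_I=h(Y-\cos2\Theta_I)/h_Y(Y)$, and
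$$E_0\Lambda_I^2\le\int\sup_{|v|\le1}h(y-v)\,dy=1+2h(0)<2.$$
If $I\ne I'$, integrating over a pair in $I\setminus I'$ shows that $E_0(\Lambda_I-1)(\Lambda_{I'}-1)=0$. By Bessel's inequality, a query satisfies $|E_I\psi-E_0\psi|>\tau$ for at most $\tau^{-2}$ sets $I$.

Answer every query by $E_0\psi$. These answers are valid for all but $q\tau^{-2}$ sets $I$. The resulting list contains the active features of at most $\binom{\lfloor L/2\rfloor}{m}$ sets $I$, and the bound follows. ∎

Zeros of the denominator are not responsible for this cost. Replace $|z_I|^2$ by $\gamma+|z_I|^2$. For sufficiently small $\gamma>0$, depending only on $m$ and $\tau$, the law of $(X,Y)$ moves by at most $\tau/4$ in total variation. Theorem 4 then holds with $\tau^2/4$ in place of $\tau^2$, for a bounded, real-analytic rational function.

## 4 Screening of Weak Features

Theorem 2 concerns a fixed model. For nonnegative denominators, groups of size $a$, one more than the worst-case order, give a polynomial sample size uniformly over models.

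Let $X\sim N(0,I_p)$, and let $H_\alpha$ be the orthonormal Hermite polynomials. Define
$$G_k=\max_{\alpha_k\ge1,\ |\alpha|\le a}\ \sup_y\big|E[H_\alpha(X)1\{Y>y\}]\big|,$$
and let $\tilde G_k$ be its empirical version. It uses the responses only through their ranks, and $G_k=0$ for $k\notin D$.

Let $\bar f=\max(-1,\min(f,1))$, and let $X^{(k)}$ be $X$ with its $k$th coordinate resampled. We measure the influence of feature $k$ by
$$\eta_k=E\{\bar f(X)-\bar f(X^{(k)})\}^2 .$$

**Theorem 5.** *Let $X\sim N(0,I_p)$ with $p\ge2$, and let $f\in\mathcal R^+(a,b)$ satisfy $\Pr(|f|\le1)\ge1/2$. There are $c,C>0$, depending only on $a$ and the noise law, such that*
$$G_k\ge c\,s^{-(a-1)/2}\eta_k^{\,b+1}.$$
*If $\eta>0$ and $n\ge Cs^{a-1}\eta^{-2b-2}(\log p)^{a+1}$, then, with probability at least $1-1/p$, the scores $\tilde G_k$ rank every feature with $\eta_k\ge\eta$ above every inactive feature.*

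*Proof.* We make Chow's argument quantitative by anti-concentration, as Diakonikolas et al. (2018) did for threshold functions. By Carbery and Wright (2001), there is an absolute constant $C_0$ such that every nonzero polynomial $R$ of degree at most $d$ satisfies
$$\Pr(|R(X)|\le t\|R\|_2)\le C_0\,d\,t^{1/d}.\tag{9}$$
Normalize $\|Q\|_2=1$. Then $\Pr(|P|\le2)\ge\Pr(|f|\le1,\,Q\le2)\ge1/4$, so (9) gives $\|P\|_2\le2(4C_0a)^a$.

Let a prime denote evaluation at $X^{(k)}$. Put $F_y=P-yQ$ and $\Delta_y=1\{f>y\}-1\{f'>y\}$. Since $Q,Q'\ge0$, we have $\Delta_y(F_y-F_y')\ge Q|f-y||\Delta_y|$. Take $w$ from Lemma 2 and let $w_0=\min_{[-1,1]}w$. Then
$$\Gamma:=E\int w(y)\Delta_y(F_y-F_y')\,dy\ \ge\ \frac{w_0}2E[Q(\bar f-\bar f')^2].$$
For $t=\{\eta_k/(8C_0b)\}^b$, inequality (9) gives $\Pr(Q\le t)\le\eta_k/8$. As $(\bar f-\bar f')^2\le4$, it follows that $\Gamma\ge w_0t\eta_k/4$.

Let $P_\alpha$ and $Q_\alpha$ be the Hermite coefficients of $P$ and $Q$. Exchangeability of $X$ and $X^{(k)}$ gives
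$$\Gamma=2\sum_{\alpha_k\ge1}\int w(y)(P_\alpha-yQ_\alpha)E[H_\alpha1\{f>y\}]\,dy .$$
This sum has at most $(s+1)^{a-1}$ nonzero terms. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\Gamma\le C(s+1)^{(a-1)/2}(\|P\|_2+1)G_k .$$
The first assertion follows.

For the second, let $\mathcal E_\alpha$ be the supremum over $y$ of the absolute sampling error of $E[H_\alpha1\{Y>y\}]$. After symmetrization, the supremum is, given the data, a maximum of Rademacher partial sums. For $q\ge2$, the inequalities of Doob, Khintchine and Minkowski, followed by Gaussian hypercontractivity, give
$$\|\mathcal E_\alpha\|_q\le4\sqrt{q/n}\,\|H_\alpha\|_q\le4q^{(a+1)/2}n^{-1/2}.$$
Take $q=(a+1)\log(p+1)$. There are at most $(p+1)^a$ multi-indices. By Markov's inequality, with probability at least $1-1/p$,
$$\max_k|\tilde G_k-G_k|\le4e\,q^{(a+1)/2}n^{-1/2}.$$
For large $C$, this is less than half of $cs^{-(a-1)/2}\eta^{b+1}$. ∎

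## 5 Discussion

This paper has located the limit of marginal screening for rational models with independent Gaussian predictors. Beyond the two cases of Corollary 1, replacing or combining marginal tests cannot help. The residual iteration suggested by Xue and Liang (2017) does not help at the population level either, because the residual of an independent predictor is just the centered predictor. The iterated rule of Section 2 differs in that the selected features remain inside the statistic.

Three questions remain open. First, for sign-changing denominators with $b\ge2$, we have shown only that the worst one-pass order lies between $\max(a-1,b)$ and $a+b-1$. The comparison step (5) cannot be improved in isolation. Indeed, $X_1\cdots X_a/(X_{a+1}\cdots X_{a+b})$ and its negative have the same joint law with any $a+b-1$ predictors.

Second, we do not know whether a rational function with a strictly positive denominator can hide all of its Gaussian variables exactly. With Cauchy predictors it can. In that case $2\arctan X_j$ is uniform on the circle, so $\operatorname{Re}\prod_{j\le m}\{(1+iX_j)^2/(1+X_j^2)\}$ is independent of any $m-1$ predictors.

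Finally, our upper bounds allow arbitrary noise but assume that the predictors have all moments. It would be useful to know whether heavy-tailed predictors can require larger groups.

## Appendix A Proofs of the Lemmas

**Proof of Lemma 1.** Since $X_1\perp(X',\varepsilon)$, the conditional law of $(f(X)+\varepsilon,X'_S)$ given $X_1=x$ is the law of $(f_x+\varepsilon,X'_S)$. By hypothesis, it equals the unconditional law for all $|S|\le l$ and all $x$ in a set of full Lebesgue measure. Choose $x_j\to\infty$ in that set.

Let $J$ be the degree of $Q$ in $x_1$. A nonzero polynomial in $X'$ is almost surely nonzero. If $P$ had degree greater than $J$ in $x_1$, we would therefore have $|f_{x_j}+\varepsilon|\to\infty$ almost surely. This is impossible for variables with a common law. So $P$ has degree at most $J$ in $x_1$, and $J\ge1$ because $f$ depends on $x_1$.

Let $P_\infty$ and $Q_\infty$ be the coefficients of $x_1^J$ in $P$ and $Q$. They obey the degree bounds, and $f_{x_j}\to P_\infty/Q_\infty$ almost surely. This gives the equality of laws. If $Q\ge0$, letting $x_1\to\pm\infty$ shows that $Q_\infty\ge0$ and that $J$ is even. ∎

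**Proof of Lemma 2.** Choose $t_0\in(0,1]$ such that the characteristic function $\phi$ of $\varepsilon$ has no zero on $[-t_0,t_0]$. Let $\rho\ne0$ be smooth, even, nonnegative and supported in $[-t_0/2,t_0/2]$. Put
$$w(y)=\Big\{\int\rho(t)\cos(ty)\,dt\Big\}^2 .$$
Then $w$ is a real-analytic Schwartz function. It is positive on $[-1,1]$, and hence almost everywhere. With the convention $\hat u(t)=\int e^{-ity}u(y)\,dy$, the transforms of $w$ and $yw$ are supported in $[-t_0,t_0]$.

Wiener's lemma (Katznelson, 2004, Chapter VIII) states that if the transform of an integrable function has no zero on a compact set, then its reciprocal agrees there with the transform of an integrable function. On $[-t_0,t_0]$, the function $\phi$ agrees with the transform of an integrable function, as one sees by multiplying it by a smooth cutoff. So there is $v\in L^1$ with $\hat v\phi=1$ on this interval.

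For $\tilde u=u*v$, comparison of transforms gives $E\tilde u(y+\varepsilon)=u(y)$. Finally,
$$\int\tilde u(y)1\{V+\varepsilon>y\}\,dy=\int\tilde u(y+\varepsilon)1\{V>y\}\,dy .$$
Multiply by $H$ and take expectations. ∎

**Proof of Lemma 3.** If $Q$ has no real zero, the claims are immediate. Otherwise there are affine coordinates $(u,v)$, with $u\in\mathbb R^l$, in which either $Q=|u|^2$, or $l=1$ and $Q=u$.

Let $j$ be the lowest degree in $u$ among the terms of $P$. If $j\ge\deg Q$, then $f$ is locally bounded off the zero set of $Q$, and $Q$ divides $P$ in the affine case. If $j<\deg Q$, then $|f|\ge c/|u|$ for all small $u$ in some open cone and all $v$ in some bounded open set. The density is bounded below there, so $E|f|^l=\infty$. This contradicts the hypothesis. ∎

**Proof of Lemma 4.** Let $\xi(z)$ be the function $t\mapsto e^{itz}-e^{-t^2/2}$ in $L^2(\varphi_\beta)$. Then
$$\|\xi(z)\|\le2,\qquad\|\xi(z)-\xi(z')\|\le\min(2,\beta|z-z'|),\qquad\langle\xi(z),\xi(z')\rangle=\kappa(z,z').$$
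Thus $\omega_A^{1/2}$ and $\tilde\omega_A^{1/2}$ are the norms of $E\bigotimes_j\xi(Z_j)$ and $n^{-1}\sum_i\bigotimes_j\xi(\tilde Z_{ji})$, with $j$ ranging over $A\cup\{0\}$.

First use the true scores in the sample mean. Its distance from the expectation has mean at most $2^{m+1}/\sqrt n$ and bounded differences $2^{m+2}/n$. By McDiarmid's inequality and a union bound over at most $(p+1)^m$ groups, these distances are uniformly $O_P(e_n)$.

Next let $\zeta=\delta_n+\max_j\|\hat F_j-F_j\|_\infty$, where the maximum includes the response. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\zeta=O_P(e_n)$, so we may assume $\zeta\le1/16$. We have $(\Phi^{-1})'(v)\le2/\min(v,1-v)$. Hence $|\tilde Z_{ji}-Z_{ji}|\le2\sqrt\zeta$ whenever $\Phi(Z_{ji})\in[2\sqrt\zeta,1-2\sqrt\zeta]$. For each $j$, the remaining observations form a fraction at most $6\sqrt\zeta$ of the sample. Therefore
$$n^{-1}\sum_i\|\xi(\tilde Z_{ji})-\xi(Z_{ji})\|\le(12+2\beta)\sqrt\zeta .$$
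Replacing the factors of the tensor product one at a time changes the sample mean by at most $(m+1)2^m(12+2\beta)\sqrt\zeta$ in norm. This completes the proof. ∎

## References

- Andoni A, Panigrahy R, Valiant G, and Zhang L (2014), "Learning sparse polynomial functions," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 500–510.
- Bilodeau M and Lafaye de Micheaux P (2005), "A multivariate empirical characteristic function test of independence with normal marginals," *Journal of Multivariate Analysis*, 95, 345–369.
- Blum A, Furst M, Jackson J, Kearns M, Mansour Y, and Rudich S (1994), "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," *Proceedings of the ACM Symposium on Theory of Computing*, 253–262.
- Bruck J (1990), "Harmonic analysis of polynomial threshold functions," *SIAM Journal on Discrete Mathematics*, 3, 168–177.
- Carbery A and Wright J (2001), "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8, 233–248.
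- Chen S and Meka R (2020), "Learning polynomials of few relevant dimensions," arXiv:2004.13748.
- Chow CK (1961), "On the characterization of threshold functions," *Proceedings of the Symposium on Switching Circuit Theory and Logical Design*, 34–38.
- Damian A, Pillaud-Vivien L, Lee JD, and Bruna J (2024), "Computational-statistical gaps in Gaussian single-index models," *Proceedings of the Conference on Learning Theory*.
- Deheuvels P (1981), "An asymptotic decomposition for multivariate distribution-free tests of independence," *Journal of Multivariate Analysis*, 11, 102–113.
- Diakonikolas I, Kane DM, and Stewart A (2018), "Learning geometric concepts with nasty noise," *Proceedings of the ACM Symposium on Theory of Computing*, 1061–1073.
- Fan J and Lv J (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.
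- Fan Y, Kong Y, Li D, and Lv J (2016), "Interaction pursuit with feature screening and selection," arXiv:1605.08933.
- Henze N and Zirkler B (1990), "A class of invariant consistent tests for multivariate normality," *Communications in Statistics - Theory and Methods*, 19, 3595–3617.
- Jiang B and Liu JS (2014), "Variable selection for general index models via sliced inverse regression," *The Annals of Statistics*, 42, 1751–1786.
- Joshi N, Misiakiewicz T, and Srebro N (2024), "On the complexity of learning sparse functions with statistical and gradient queries," arXiv:2407.05622.
- Katznelson Y (2004), *An Introduction to Harmonic Analysis*, 3rd ed., Cambridge University Press.
- Kearns M (1998), "Efficient noise-tolerant learning from statistical queries," *Journal of the ACM*, 45, 983–1006.
- Li R, Zhong W, and Zhu L (2012), "Feature screening via distance correlation learning," *Journal of the American Statistical Association*, 107, 1129–1139.
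- Shepp L (1964), "Normal functions of normal random variables," *SIAM Review*, 6, 459–460.
- Xue J and Liang F (2017), "A robust model-free feature screening method for ultrahigh-dimensional data," *Journal of Computational and Graphical Statistics*, 26, 803–813.
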